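\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ly}{\mathsf L}
\newcommand{\red}{\mathsf{red}}
\newcommand{\err}{\mathsf{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Error Bounds of Optimal Order for Model Reduction\\ by Dominant Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
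We consider asymptotically stable descriptor systems of index at most one with simple poles. Truncation to the $r$ most dominant poles has $\mathcal H_\infty$ error at most $T_r$, the sum of the dominance metrics of the other poles, and this bound can be attained. We prove that $k$ additional states reduce the error to $\gamma T_r/(k+1)$. Here $\gamma$ is the smaller of the total number of inputs and outputs and a large absolute constant. The reduced model is a stable projection of the system, in general with complex coefficients. For every sequence of dominance metrics and every order, the resulting bound equals the worst-case error of optimal $\mathcal H_\infty$ model reduction up to a factor $4\gamma$. With a constant that depends on the numbers of inputs and outputs, the same rate is achieved without new poles, by giving nonnegative weights to $k$ of the discarded modes. We deduce that every stable system with Hankel singular values $\sigma_j$ has approximations of order $2r$ with error $O(\sum_{j>r}\sigma_j/(r+1))$, uniformly in the numbers of inputs and outputs. The constructions rely on a full modal decomposition.
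\end{abstract}

\noindent\textbf{Key words.} dominant pole, descriptor system, modal truncation, model order reduction, Lyapunov inequality, Hankel singular values

\smallskip
\noindent\textbf{AMS subject classifications.} 93B11, 93C05, 41A20, 47B35, 65F15

\section{Introduction}
This work determines how accurately a system can be reduced, given the dominance metrics of its poles. The system is
\begin{equation}\label{eq:sys}
 Ex'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\end{equation}
with $A,E\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{p\times n}$, $D\in\C^{p\times m}$, and its transfer function is $H(s)=C(sE-A)^{-1}B+D$. Unless stated otherwise, the pencil $A-sE$ is regular and of index at most one, and its finite eigenvalues $\lambda_1,\dots,\lambda_\nu$ are simple and have negative real parts. Let $v_j,w_j$ be right and left eigenvectors with $w_j^*Ev_j=1$. Then
\begin{equation}\label{eq:modal}
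 H(s)=D_0+\sum_{j=1}^{\nu}\frac{c_jb_j^*}{s-\lambda_j},\qquad c_j:=Cv_j,\quad b_j^*:=w_j^*B,
\end{equation}
for a constant matrix $D_0$.

\begin{definition}[Dominance]
The dominance metric of $\lambda_j$ is $d_j:=\|c_j\|\|b_j\|/|\re\lambda_j|$. The poles are numbered so that $d_1\ge\dots\ge d_\nu$, and we set
\begin{equation}\label{eq:tails}
 T_r:=\sum_{j>r}d_j,\qquad \tau_r:=\min_{0\le j\le r}\frac{T_j}{r+1-j}.
\end{equation}
\end{definition}

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|H\|_\infty:=\sup_{\omega\in\R}\|H(\ii\omega)\|$. We write $\err_r(H)$ for the infimum of $\|H-H_\red\|_\infty$ over all stable proper rational $H_\red$ of McMillan degree at most $r$.

\subsection{Motivation}
Modal truncation keeps $D_0$ and the first $r$ terms of the sum in \eqref{eq:modal}. The $j$th term has norm $d_j$, so the error is at most $T_r$. Mengi \cite{Mengi} gives this bound as one reason to compute dominant poles, and develops an interpolatory framework that estimates them in the large-scale setting. He also recalls from \cite[Section 9.2]{Antoulas} that modal truncation may converge slowly, and regards its result as a crude model.

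This raises two questions. Is the slow convergence inherent in the dominance metrics, or is it caused by discarding the weak modes altogether? If it can be cured, does the cure require poles that the system does not have?

The standard bound for balanced truncation has the same form. In terms of the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$, the results of Enns \cite{Enns} and Glover \cite{Glover} give
\begin{equation}\label{eq:glover}
 \sigma_{r+1}\le\err_r(H)\le 2\sum_{j>r}\sigma_j .
\end{equation}
If $\sigma_j$ decays like $j^{-a}$ with $a>1$, the two sides differ by a factor of order $r$.

\subsection{Literature and Our Approach}
Algorithms for dominant poles include those in \cite{RM,Mengi}. Vuillemin, Maillard and Poussot-Vassal \cite{VMP} treat the choice of the retained modes as an optimization problem. Aumann and Werner \cite{AW} use dominance to select interpolation points. We are concerned instead with a priori bounds.

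The closest earlier result is a theorem of Pekarskii \cite{Pekarskii}. A scalar analytic function whose derivative lies in the Hardy space $H^1$ can be approximated uniformly by rational functions of degree $k$ with error $O(1/k)$. For $m=p=1$ this yields the rate in Theorem~\ref{thm:proj} below, with unrestricted poles and an unspecified constant. Together with Peller's description of trace class Hankel operators \cite[Chapter 6]{Peller}, it also yields the scalar case of Theorem~\ref{thm:hankel}, up to the constant. Applying it to each entry of $H$ gives constants that grow with $m$ and $p$. To our knowledge, the following are new: the independence of $m$ and $p$, the explicit constant $m+p$ attained by a projection, and the rate $1/k$ with the original poles and nonnegative weights.

Our approach uses generalized Gramians, that is, solutions of Lyapunov inequalities. It is known that a repeated generalized Hankel singular value can be truncated at the price of a single one \cite{HP,KB,DP}. We construct generalized Gramians that are a small multiple of the identity plus a matrix of low rank. For one input, the construction rests on the radial isotropic position of Barthe \cite{Barthe} and Forster \cite{Forster}. For many inputs, it rests on a stopping-time decomposition in the spirit of Cuculescu's construction for noncommutative martingales \cite{Cuculescu}.

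\subsection{Contributions and Outline}
Let
\begin{equation}\label{eq:constants}
 C_0:=2\cdot10^7,\qquad \gamma:=\min\{m+p,\,2C_0\},\qquad \mu:=\min\{2mp,\,C_0(m+p)\}.
\end{equation}
We have not optimized $C_0$. Its role is to show that $\gamma$ stays bounded as $m$ and $p$ grow. For systems of ordinary size $\gamma=m+p$, and in particular $\gamma=2$ for one input and one output.

Section~\ref{sec:lyap} contains the result on Lyapunov inequalities on which all our upper bounds rest. In Section~\ref{sec:proj}, under the standing assumptions, we obtain a stable projection of order at most $r+k$ that retains the $r$ most dominant modes and has error at most $\gamma T_r/(k+1)$. In Section~\ref{sec:own} we obtain the error $64\mu T_r/(k+1)$ by reweighting $k$ of the other modes. Section~\ref{sec:lower} shows that
\[
 \tau_r/4\;\le\;\sup_H\ \err_r(H)\;\le\;\gamma\,\tau_r ,
\]
where the supremum is over the systems with any prescribed dominance metrics. In Section~\ref{sec:hankel} we prove
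\[
 \err_{2r}(H)\le\frac{72\gamma}{r+1}\sum_{j>r}\sigma_j
\]
for every stable proper rational $H$. Thus, at twice the order, the upper bound in \eqref{eq:glover} can be divided by a constant multiple of $r$, however many inputs and outputs there are.

The reduced models may be complex; real models are discussed in Remark~\ref{rem:real}. Our constructions use all the modes, and we do not propose a large-scale algorithm.

\section{Low-Rank Solutions of a Lyapunov Inequality}\label{sec:lyap}
In this section $\Lambda=\diag(\lambda_1,\dots,\lambda_\nu)$ has distinct diagonal entries with negative real parts, and
\[
 \Ly(\Pi):=\Lambda\Pi+\Pi\Lambda^* .
\]
The next result says that a term $\Ly(\Pi)$ with $\Pi$ of low rank can flatten any positive semidefinite matrix. The rank needed does not depend on $\Lambda$.

\begin{theorem}\label{thm:lyap}
For every nonzero $F\in\C^{\nu\times m}$ and every $\eta>0$ there is a Hermitian matrix $\Pi$ such that
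\[
 FF^*+\Ly(\Pi)\preceq\eta I\qquad\text{and}\qquad \rank\Pi<\min\{m,C_0\}\,\frac{\|F\|_F^2}{\eta}.
\]
\end{theorem}

We shall use the basic step of the low-rank ADI iteration \cite{LW}. For $\kappa>0$ and $\omega\in\R$, let
\begin{equation}\label{eq:psi}
 \psi(z):=\frac{\kappa}{\kappa+\ii\omega-z},\qquad \theta(z):=1-2\psi(z).
\end{equation}
If $v\in\C^\nu$ and $g=\psi(\Lambda)v$, then
\begin{equation}\label{eq:Lg}
 \Lambda g=(\kappa+\ii\omega)g-\kappa v .
\end{equation}
Consequently,
\begin{equation}\label{eq:adi}
 vv^*+\Ly(2gg^*/\kappa)=v'v'^*,\qquad\text{where } v':=v-2g=\theta(\Lambda)v .
\end{equation}
The function $\theta$ vanishes at $-\kappa+\ii\omega$, and
\begin{equation}\label{eq:theta}
 |\theta(z)|^2=1-\frac{4\kappa|\re z|}{|\kappa+\ii\omega-z|^2}\le 1\qquad\text{for }\re z\le0 .
\end{equation}

\subsection{A Single Column}
\begin{lemma}\label{lem:one}
For every $f\in\C^\nu$ and every integer $N\ge0$ there is a Hermitian $\Pi$ of rank at most $N$ with $ff^*+\Ly(\Pi)\preceq\frac{\|f\|^2}{N+1}I$.
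\end{lemma}

\begin{proof}
We use induction on $N$. The cases $N=0$ and $f=0$ are trivial. After deleting coordinates, we may assume that $f$ has no zero entry. Let $T=\|f\|^2$.

Suppose that $|f_j|^2\ge T/(N+1)$ for some $j$. Apply \eqref{eq:adi} to $v=f$ with $-\kappa+\ii\omega=\lambda_j$. This costs rank one, and gives a vector with $\|v'\|^2\le NT/(N+1)$. The induction hypothesis for $v'$ and $N-1$ finishes this case.

Otherwise the numbers $\alpha_j:=(N+1)|f_j|^2/T$ lie in $(0,1)$ and sum to $N+1$. We follow Barthe's argument \cite{Barthe}. Put $a(z)=(1,z,\dots,z^N)^T$, and $S(x)=\sum_je^{x_j}a(\lambda_j)a(\lambda_j)^*$ for $x\in\R^\nu$. By the Cauchy--Binet formula,
\[
 \log\det S(x)-\alpha^Tx=\log\sum_{|J|=N+1}|\Delta_J|^2\,e^{(\mathbf 1_J-\alpha)^Tx},
\]
where the $\Delta_J$ are nonzero Vandermonde determinants. The vector $\alpha$ lies in the relative interior of the convex hull of the indicator vectors $\mathbf 1_J$. Hence this function attains its minimum. At a minimizer $x$, the polynomial vector $\phi(z):=S(x)^{-1/2}a(z)$ satisfies $e^{x_j}\|\phi(\lambda_j)\|^2=\alpha_j$ for all $j$. Therefore
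\begin{equation}\label{eq:isotropic}
 \sum_j|f_j|^2\,\frac{\phi(\lambda_j)\phi(\lambda_j)^*}{\|\phi(\lambda_j)\|^2}=\frac{T}{N+1}\,I .
\end{equation}

The polynomial $\omega\mapsto\|\phi(\ii\omega)\|^2$ is positive on $\R$ and has degree $2N$. So it equals $|q(\ii\omega)|^2$ for a polynomial $q$ of degree $N$ whose zeros lie in the open right half-plane. By the maximum principle, $\|\phi(z)\|\le|q(z)|$ for $\re z\le0$. Let $M$ be the matrix with rows $f_j\phi(\lambda_j)^T/q(\lambda_j)$. Then \eqref{eq:isotropic} gives $\|M\|^2\le T/(N+1)$.

Let a bar over a polynomial denote conjugation of its coefficients. The polynomial $\phi(z)^T\bar\phi(w)-q(z)\bar q(w)$ vanishes at $(z,w)=(\ii\omega,-\ii\omega)$ for all real $\omega$. Thus it equals $(z+w)K(z,w)$, where $K$ has degree at most $N-1$ in each variable and a Hermitian coefficient matrix. Define
\[
 \Pi_{jl}:=\frac{f_j\overline{f_l}\,K(\lambda_j,\overline{\lambda_l})}{q(\lambda_j)\overline{q(\lambda_l)}} .
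\]
This matrix is Hermitian and has rank at most $N$. Since $\Ly(\Pi)_{jl}=(\lambda_j+\overline{\lambda_l})\Pi_{jl}$, we have $ff^*+\Ly(\Pi)=MM^*$.
\end{proof}

\subsection{Arbitrarily Many Columns}
Treating the columns of $F$ one at a time loses a factor $m$. To avoid the loss, we first flatten all but a quarter of the trace, and then repeat.

\begin{lemma}\label{lem:round}
Let $Y\succeq0$ have trace $T$, and let $\eta>0$. There are a Hermitian $\Pi$ and a matrix $Y'\succeq0$ such that
\[
 Y+\Ly(\Pi)\preceq 2.2\cdot10^6\,\eta I+Y',\qquad \rank\Pi\le 2T/\eta,\qquad \tr Y'\le T/4 .
\]
\end{lemma}

\begin{proof}
Write $Y=FF^*$. Adding an imaginary multiple of $I$ to $\Lambda$ does not change $\Ly$, so we may assume $\im\lambda_j\ge0$ for all $j$.

A \emph{box} of size $\kappa\in\{2^\ell:\ell\in\mathbb Z\}$ is a set
\[
 Q=\{z:\ -\kappa\le\re z<0,\ \ l\kappa\le\im z<(l+1)\kappa\},\qquad l\in\mathbb Z .
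\]
We associate with it the number $\omega=(l+\frac12)\kappa$ and the functions \eqref{eq:psi}. The part of $Q$ where $\re z<-\kappa/2$ is a \emph{cell} of size $\kappa$. A box is the disjoint union of its cell and two boxes of half its size. One box $Q_{\rm all}$ contains all the $\lambda_j$. For $\Omega\subset\C$, let $P_\Omega$ be the diagonal projection onto the coordinates $j$ with $\lambda_j\in\Omega$.

\medskip\noindent\emph{Step 1 (Cells).}
Suppose that $\|P_\Omega Fe\|^2>\eta$ for a cell $\Omega$ and a unit vector $e$. Put $v=Fe$ and $v'=\theta(\Lambda)v$, with the function $\theta$ of the corresponding box. Replace $F$ by $F+(v'-v)e^*$. By \eqref{eq:adi}, this changes $FF^*$ by $\Ly$ of a Hermitian matrix of rank one.

On $\Omega$ we have $|\re z|/\kappa\in(\frac12,1]$ and $|\im z-\omega|\le\kappa/2$, so \eqref{eq:theta} gives $|\theta|^2\le1/5$ there. Hence $\|F\|_F^2$ drops by at least $4\eta/5$. After a finite number $N_1$ of such replacements,
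\begin{equation}\label{eq:cells}
 \|P_\Omega F\|^2\le\eta\qquad\text{for every cell }\Omega .
\end{equation}
Call the resulting matrix $F_1$.

\medskip\noindent\emph{Step 2 (Boxes).}
Only finitely many boxes inside $Q_{\rm all}$ contain some $\lambda_j$. Visit them in order of nondecreasing size. At a box $Q$, repeat the following operation as long as the current matrix $F_a$ satisfies $\|P_QF_a\|^2>\eta$. Take a unit vector $e_a$ with $\|P_QF_ae_a\|=\|P_QF_a\|$, and set
\[
 Q_a:=Q,\qquad f_a:=P_QF_ae_a,\qquad F_{a+1}:=F_a-f_ae_a^* .
\]
The operation multiplies the rows belonging to $Q_a$ on the right by $I-e_ae_a^*$, and leaves the other rows unchanged. It lowers the squared Frobenius norm by $\|f_a\|^2>\eta$. If there are $N_2$ operations in all, then
\begin{equation}\label{eq:count}
 \tfrac45N_1+N_2\le T/\eta,\qquad \sum_a\|f_a\|^2\le T,\qquad \|F_{N_2+1}\|^2\le\eta .
\end{equation}

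An operation does not increase $\|P_\Omega F_a\|$ if $\Omega$ is contained in $Q_a$ or disjoint from it. Thus \eqref{eq:cells} holds for every $F_a$, and a box that has been completed keeps the bound $\eta$. Let $\kappa_a,\omega_a,\psi_a$ be the data of $Q_a$. Splitting a box into its cell and two smaller boxes, we find
\begin{equation}\label{eq:boxes}
 \|P_QF_a\|^2\le3\eta\qquad\text{for every box $Q$ of size $\kappa_a$.}
\end{equation}

\medskip\noindent\emph{Step 3 (Localization).}
We claim that
\begin{equation}\label{eq:local}
 \|\psi_a(\Lambda)F_a\|^2\le25\eta .
\end{equation}
The open left half-plane is partitioned into the boxes of size $\kappa_a$ and the cells of sizes $2^i\kappa_a$, $i\ge1$. The left side of \eqref{eq:local} is at most the sum of $\sup_\Omega|\psi_a|^2\,\|P_\Omega F_a\|^2$ over these sets $\Omega$.

Put $x=\im z-\omega_a$. Then $|\psi_a(z)|^2$ is at most $\kappa_a^2/(\kappa_a^2+x^2)$ on the boxes, and at most $\kappa_a^2/(h^2/4+x^2)$ on the cells of size $h$. If $\varphi\ge0$ is even and decreasing in $|x|$, the sum of its suprema over a partition of $\R$ into intervals of length $h$ is at most $3\varphi(0)+h^{-1}\int\varphi$. With \eqref{eq:cells} and \eqref{eq:boxes}, we obtain the bound
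\[
 3\eta\,(3+\pi)+\eta\,(12+2\pi)\sum_{i\ge1}4^{-i}<25\eta .
\]

\medskip\noindent\emph{Step 4 (The matrix $\Pi$).}
With $v_a:=(I-\frac12P_{Q_a})F_ae_a$, we have
\[
 F_aF_a^*-F_{a+1}F_{a+1}^*=f_av_a^*+v_af_a^* .
\]
Define
\[
 g_a:=\psi_a(\Lambda)v_a,\qquad \chi_a(z):=\frac{z+\kappa_a-\ii\omega_a}{\kappa_a},\qquad h_a:=\chi_a(\Lambda)f_a .
\]
By \eqref{eq:Lg},
\[
 \Ly\Big(\frac{f_ag_a^*+g_af_a^*}{\kappa_a}\Big)=h_ag_a^*+g_ah_a^*-f_av_a^*-v_af_a^* .
\]
Let $\Pi$ be the sum of these $N_2$ arguments of $\Ly$ and the $N_1$ matrices from Step 1. By \eqref{eq:count}, its rank is at most $N_1+2N_2\le2T/\eta$. Let $G$ and $U$ have columns $g_a$ and $h_a$, respectively. Summing over $a$ gives
\begin{equation}\label{eq:afterPi}
 Y+\Ly(\Pi)=F_{N_2+1}F_{N_2+1}^*+UG^*+GU^* .
\end{equation}
By \eqref{eq:local}, $\|g_a\|^2\le25\eta$. Also $|\chi_a|^2\le5/4$ on $Q_a$. Hence
\begin{equation}\label{eq:frob}
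 \|G\|_F^2\le25T,\qquad \|U\|_F^2\le\tfrac54T .
\end{equation}

\medskip\noindent\emph{Step 5 (Almost orthogonality of the $h_a$).}
Fix $a$, and let $x=P_{Q_a}x$. For $b\ge a$, the box $Q_b$ either contains $Q_a$ or is disjoint from it. In the first case $x^*f_b=x^*F_be_b$ and $x^*F_{b+1}=x^*F_b(I-e_be_b^*)$. In the second case $x^*f_b=0$ and $x^*F_{b+1}=x^*F_b$. In both cases $|x^*f_b|^2=\|x^*F_b\|^2-\|x^*F_{b+1}\|^2$. So \eqref{eq:boxes} gives
\begin{equation}\label{eq:bessel}
 \sum_{b\ge a}|x^*f_b|^2\le\|x^*F_a\|^2\le3\eta\|x\|^2 .
\end{equation}
Let $z_a$ be the center of $Q_a$, and put $\widetilde h_a:=(\Lambda-z_aI)^*h_a/\kappa_a$. Then $\|\widetilde h_a\|^2\le\frac12\|h_a\|^2$. If $Q_b\supseteq Q_a$, then
\[
 h_a^*h_b=\chi_b(z_a)\,h_a^*f_b+\frac{\kappa_a}{\kappa_b}\,\widetilde h_a^*f_b ,
\]
with $|\chi_b(z_a)|^2\le5/4$ and $\kappa_a\le\kappa_b$. For the other $b\ge a$ we have $h_a^*h_b=0$. Applying \eqref{eq:bessel} to $h_a$ and $\widetilde h_a$ yields
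\[
 \sum_{b\ge a}|h_a^*h_b|^2\le2\big(\tfrac54+\tfrac12\big)\,3\eta\,\|h_a\|^2 .
\]
Together with \eqref{eq:frob}, this shows that
\begin{equation}\label{eq:fourth}
 \tr\big[(UU^*)^2\big]\le2\sum_a\sum_{b\ge a}|h_a^*h_b|^2\le27\eta T .
\end{equation}

\medskip\noindent\emph{Step 6 (Conclusion).}
We have $UG^*+GU^*\preceq200\,UU^*+GG^*/200$. The scalar inequality $200y\le54\cdot200^2\eta+y^2/(216\eta)$ may be applied to the eigenvalues of $UU^*$. Thus \eqref{eq:afterPi} and \eqref{eq:count} give
\[
 Y+\Ly(\Pi)\preceq(1+54\cdot200^2)\,\eta I+Y',\qquad Y':=\frac{(UU^*)^2}{216\eta}+\frac{GG^*}{200}.
\]
By \eqref{eq:frob} and \eqref{eq:fourth}, each term of $Y'$ has trace at most $T/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lyap}]
Let $T=\|F\|_F^2$. First apply Lemma~\ref{lem:one} to each column of $F$ with $N=\lceil T/\eta\rceil-1$, and add the results. This gives the required inequality with $\rank\Pi\le mN<mT/\eta$.

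For the other bound, put $\eta_0=\eta/(5\cdot10^6)$ and $Y_0=FF^*$. Apply Lemma~\ref{lem:round} to $Y_i$ with the parameter $2^{-i}\eta_0$, and call the resulting matrices $\Pi_i$ and $Y_{i+1}$. Then $\tr Y_i\le4^{-i}T$ and $\rank\Pi_i\le2^{1-i}T/\eta_0$. Stop as soon as $\tr Y_i\le\eta_0$. The finite sum $\Pi=\sum_i\Pi_i$ has rank less than $4T/\eta_0=C_0T/\eta$, and
\[
 FF^*+\Ly(\Pi)\preceq(4.4\cdot10^6+1)\,\eta_0I\preceq\eta I . \qedhere
\]
\end{proof}

\section{A Reduced Model by Projection}\label{sec:proj}
Consider a sum of modes as in \eqref{eq:modal}, and omit those with $d_j=0$. Rescale the eigenvectors, keeping $w_j^*Ev_j=1$, so that $\|b_j\|=\|c_j\|$. The sum then takes the form
\begin{equation}\label{eq:tailsys}
 G(s)=\widehat C(sI-\Lambda)^{-1}\widehat B ,
\end{equation}
where $\widehat B$ has rows $b_j^*$ and $\widehat C$ has columns $c_j$. Put
\begin{equation}\label{eq:FLR}
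 \Gamma:=\diag(|\re\lambda_j|),\qquad F_R:=\Gamma^{-1/2}\widehat B,\qquad F_L:=\Gamma^{-1/2}\widehat C^* .
\end{equation}
The link with Section~\ref{sec:lyap} is that $\|F_R\|_F^2$ and $\|F_L\|_F^2$ both equal the sum of the dominance metrics of $G$.

For a matrix $U$ with orthonormal columns, let
\[
 G_U(s):=\widehat CU(sI-U^*\Lambda U)^{-1}U^*\widehat B .
\]
The eigenvalues of $U^*\Lambda U$ lie in the convex hull of those of $\Lambda$, so $G_U$ is stable. The following lemma is a form of the known bound for truncation with generalized Gramians \cite{HP,DP}. We include the short energy argument; compare \cite{SR}.

\begin{lemma}\label{lem:trunc}
Suppose that $X,Z\succ0$ satisfy
\[
 \Lambda X+X\Lambda^*+\widehat B\widehat B^*\preceq0,\qquad \Lambda^*Z+Z\Lambda+\widehat C^*\widehat C\preceq0 ,
\]
and that, for some $\xi>0$, we have $Xw=Zw=\xi w$ for all $w\perp\Ran U$. Then $\|G-G_U\|_\infty\le2\xi$.
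\end{lemma}

\begin{proof}
Fix $\omega\in\R$ and $u\in\C^m$. Let
\[
 x=(\ii\omega I-\Lambda)^{-1}\widehat Bu,\qquad \widehat x=U(\ii\omega I-U^*\Lambda U)^{-1}U^*\widehat Bu .
\]
The residual $\rho=\widehat Bu-(\ii\omega I-\Lambda)\widehat x$ is orthogonal to $\Ran U$. The vectors $x_\pm=x\pm\widehat x$ satisfy
\[
 (\ii\omega I-\Lambda)x_-=\rho,\qquad (\ii\omega I-\Lambda)x_+=2\widehat Bu-\rho,\qquad x_\pm^*\rho=x^*\rho .
\]
The inequality for $Z$ gives
\[
 \|\widehat Cx_-\|^2\le2\re\,x_-^*Z(\ii\omega I-\Lambda)x_-=2\xi\re\,x^*\rho .
\]
Multiply the inequality for $X$ by $X^{-1}$ on both sides. With $y=\widehat B^*X^{-1}x_+$, we get
\[
 \|y\|^2\le2\re\,x_+^*X^{-1}(\ii\omega I-\Lambda)x_+=4\re\,y^*u-2\xi^{-1}\re\,x^*\rho .
\]
Since $4\re\,y^*u-\|y\|^2\le4\|u\|^2$, it follows that $\|\widehat Cx_-\|^2\le4\xi^2\|u\|^2$.
\end{proof}

\begin{theorem}[Error of the Projected Model]\label{thm:proj}
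Let \eqref{eq:sys} be asymptotically stable, of index at most one, and with simple finite eigenvalues. For all integers $0\le r\le\nu$ and $k\ge0$, there are complex matrices $V,W$ with at most $r+k$ columns and with $W^*EV=I$ such that
\[
 H_\red(s)=CV(sI-W^*AV)^{-1}W^*B+D_0
\]
is stable, contains the first $r$ terms of the sum in \eqref{eq:modal} as a decoupled subsystem, and satisfies
\begin{equation}\label{eq:main}
 \|H-H_\red\|_\infty\le\frac{\gamma}{k+1}\sum_{j>r}d_j .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $T_r>0$. Let $G$ consist of the modes with $j>r$, and set $\eta=\gamma T_r/(k+1)$. Apply Theorem~\ref{thm:lyap} to $(\Lambda,F_R)$ and to $(\Lambda^*,F_L)$, obtaining $\Pi_R$ and $\Pi_L$. The sum of their ranks is less than $\gamma T_r/\eta=k+1$. So there is a matrix $U$ with at most $k$ orthonormal columns whose range contains the ranges of $\Gamma^{1/2}\Pi_R$ and $\Gamma^{1/2}\Pi_L$.

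For $\xi>\eta/2$, put $X=\xi I+\Gamma^{1/2}\Pi_R\Gamma^{1/2}$ and $Z=\xi I+\Gamma^{1/2}\Pi_L\Gamma^{1/2}$. Then
\[
 \Lambda X+X\Lambda^*+\widehat B\widehat B^*=\Gamma^{1/2}\big(F_RF_R^*+\Ly(\Pi_R)-2\xi I\big)\Gamma^{1/2}\prec0 .
\]
As $\Lambda$ is stable, this implies $X\succ0$. The same reasoning applies to $Z$. Lemma~\ref{lem:trunc} with $\xi\downarrow\eta/2$ gives $\|G-G_U\|_\infty\le\eta$.

Finally, let $\widehat V,\widehat W$ hold the rescaled eigenvectors of the modes of $G$, and take $V=[v_1,\dots,v_r,\widehat VU]$ and $W=[w_1,\dots,w_r,\widehat WU]$.
\end{proof}

Estimating the $\mathcal L_\infty$ norm is the main application of dominant poles in \cite{Mengi}. By \eqref{eq:main}, the norm of the projected model differs from $\|H\|_\infty$ by at most $\gamma T_r/(k+1)$, wherever the global maximizer lies.

\section{A Reduced Model with the Original Poles}\label{sec:own}
The $k$ additional poles in Theorem~\ref{thm:proj} need not be poles of $H$. We now obtain the same rate while keeping the poles and the mode shapes. For $G$ as in \eqref{eq:tailsys}, with $\nu$ modes, and for $t\in\R^\nu$, let
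\[
 G_t(s):=\sum_jt_j\,\frac{c_jb_j^*}{s-\lambda_j}.
\]
The next lemma shows that a few linear constraints on $t$ force $G_t$ to be small.

\begin{lemma}\label{lem:section}
Let $T$ be the sum of the dominance metrics of $G$, and let $\eta>0$. There is a subspace $\mathcal T\subseteq\R^\nu$ of codimension at most $4\mu T/\eta$ such that
\[
 \|G_t\|_\infty\le\eta\,\max_j|t_j|\qquad\text{for all }t\in\mathcal T .
\]
\end{lemma}

\begin{proof}
Write $\Lambda_\omega:=\ii\omega I-\Lambda$. Apply Theorem~\ref{thm:lyap} to $(\Lambda,F_R)$, and let the $N_R$ columns of $K$ be an orthonormal basis of $\Ran\Pi$. We have $\Ly(\Pi)=-\Lambda_\omega\Pi-\Pi\Lambda_\omega^*$ for every real $\omega$. Thus any $w\perp\Ran(\Lambda_\omega K)$ satisfies $w^*\Ly(\Pi)w=0$, and so $\|F_R^*w\|^2\le\eta\|w\|^2$. In other words, the least squares solution and its residual,
\[
 x(\omega):=K(K^*\Lambda_\omega^*\Lambda_\omega K)^{-1}K^*\Lambda_\omega^*F_R,\qquad \rho_R(\omega):=F_R-\Lambda_\omega x(\omega),
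\]
satisfy $\|\rho_R(\omega)\|^2\le\eta$.

The matrix inverted here is a monic quadratic polynomial in $\omega$, and the factor following it is affine in $\omega$. A block companion realization therefore gives
\[
 x(\omega)=K_R\,\beta(\omega),\qquad \beta(\omega)=(\omega I-A_R)^{-1}B_R ,
\]
with constant $K_R,B_R$, and with $A_R$ of order $2N_R$ and without real eigenvalues. The same argument for $(\Lambda^*,F_L)$ gives
\[
 y(\omega)=\alpha(\omega)K_L,\qquad \alpha(\omega)=C_L(\omega I-A_L)^{-1},
\]
with $A_L$ of order $2N_L$, such that $\rho_L(\omega):=F_L^*-y(\omega)\Lambda_\omega$ satisfies $\|\rho_L(\omega)\|^2\le\eta$.

Put $\Gamma_t=\diag(t)\Gamma$. Then
\begin{equation}\label{eq:split}
 G_t(\ii\omega)=F_L^*\Gamma_t\Lambda_\omega^{-1}F_R
 =\big[F_L^*\Gamma_tx+y\Gamma_tF_R-y\Gamma_t\Lambda_\omega x\big]+\rho_L\Gamma_t\Lambda_\omega^{-1}\rho_R .
\end{equation}
The last term has norm at most $\eta\max_j|t_j|$. Let $\mathcal T$ be the set of $t$ for which the bracket vanishes identically in $\omega$.

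It remains to bound the codimension of $\mathcal T$. The bracket is linear in $t$. Since $\omega\beta=B_R+A_R\beta$, it belongs to the space
\[
 \mathcal S:=\{M_1\beta+\alpha M_2+\alpha M_3\beta\ :\ M_1,M_2,M_3\text{ constant matrices}\}.
\]
If $A_L$ and $A_R$ have disjoint spectra, every $M_3$ can be written as $A_LM-MA_R$, and then $\alpha M_3\beta=\alpha MB_R-C_LM\beta$. In that case $\dim_\C\mathcal S\le2pN_R+2mN_L$. The bound holds in general: an arbitrarily small shift of $A_L$ separates the spectra, and linear independence persists under small perturbations. Hence the real codimension of $\mathcal T$ is at most
\[
 4(pN_R+mN_L)\le4\big(p\min\{m,C_0\}+m\min\{p,C_0\}\big)\frac T\eta\le\frac{4\mu T}{\eta}. \qedhere
\]
\end{proof}

We combine this with an iterated rounding argument of the kind used in \cite{BF,Talagrand}.

\begin{theorem}[Error of the Reweighted Modal Model]\label{thm:own}
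Under the assumptions of Theorem~\ref{thm:proj}, there are weights $\vartheta_j\ge0$ for $j>r$, at most $k$ of them nonzero, such that $\sum_{j>r}\vartheta_jd_j\le T_r$ and
\[
 H_\red(s)=D_0+\sum_{j\le r}\frac{c_jb_j^*}{s-\lambda_j}+\sum_{j>r}\vartheta_j\frac{c_jb_j^*}{s-\lambda_j}
\]
satisfies
\[
 \|H-H_\red\|_\infty\le\frac{64\mu}{k+1}\sum_{j>r}d_j .
\]
\end{theorem}

\begin{proof}
If $k\le2$ or $T_r=0$, take all weights zero. Otherwise start with weight one on every mode with $j>r$ and $d_j>0$. We maintain the equality $\sum_{j>r}\vartheta_jd_j=T_r$.

Suppose that $\ell>k$ weights are nonzero, so that $\ell\ge4$. Apply Lemma~\ref{lem:section} to the weighted sum of these $\ell$ modes, with $\eta=16\mu T_r/\ell$. Add the constraint $\sum_jt_j\vartheta_jd_j=0$. The resulting subspace of $\R^\ell$ has codimension at most $\ell/4+1\le\ell/2$.

Let $t$ be a vertex of the intersection of this subspace with $[-1,1]^\ell$. At least $\ell/2$ entries of $t$ equal $\pm1$. Replacing $t$ by $-t$ if necessary, at least $\ell/4$ of them equal $-1$. Now replace $\vartheta_j$ by $(1+t_j)\vartheta_j$. The weights remain nonnegative, the equality above is preserved, and at most $3\ell/4$ weights are nonzero. The transfer function changes by at most $16\mu T_r/\ell$ in norm.

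Repeat until at most $k$ weights are nonzero. The values of $\ell$ that occur are at least $k+1$, and each is at most $3/4$ of the previous one. So their reciprocals sum to at most $4/(k+1)$.
\end{proof}

Nonnegative weights preserve structure. For instance, if the residues are positive semidefinite and $D_0+D_0^*\succeq0$, then $H_\red$ is positive real.

Some dependence on the dimensions is unavoidable in Theorem~\ref{thm:own}. Let $m=1$, $p=2k$ and $H(s)=\sum_{j=1}^{2k}e_j\,j/(s+j)$, where the $e_j$ are the coordinate vectors. Then $T_0=2k$, whereas any reweighting of $k$ modes has error at least $\sqrt k$ at $s=0$.

\begin{remark}\label{rem:real}
Suppose that the system is real and its first $r$ poles are closed under conjugation. In either theorem, the approximation $G_\red$ of the remaining modes can be replaced by $\frac12\big(G_\red(s)+\overline{G_\red(\bar s)}\big)$. This gives a real model of order at most $r+2k$ with the same error bound.

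Suppose instead that the system is unstable but has no pole on the imaginary axis. Treat the two half-planes separately, using $s\mapsto-s$ for the right one, with $\lfloor k/2\rfloor$ states each. Both error bounds then hold in the $\mathcal L_\infty$ norm with the constants doubled.
\end{remark}

\section{Optimality of the Bounds}\label{sec:lower}
Systems with widely separated real poles are the classical examples for the sharpness of the balanced truncation bound. With the dominance metrics arranged in a suitable order, they also show that no method improves on Theorem~\ref{thm:proj} by more than a constant factor in the worst case.

\begin{theorem}\label{thm:lower}
Let $d_1\ge\dots\ge d_\nu>0$, $0\le r<\nu$ and $\varepsilon>0$. There are distinct $a_j>0$ such that
\[
 H(s)=\sum_{j=1}^\nu\frac{d_ja_j}{s+a_j},
\]
whose dominance metrics are the $d_j$, has the following properties.
\begin{enumerate}
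\item Every proper rational $R$ of degree at most $r$ satisfies $\|H-R\|_\infty\ge\tau_r/4-\varepsilon$.
\item Every truncation of $H$ to $r$ of its terms has error at least $T_r$.
\item The Hankel singular values of $H$ satisfy $|\sigma_j-d_j/2|\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first split the $d_j$ into $r+1$ groups, each with sum at least $\tau_r/2$. Let $l$ be the number of $d_j$ that are at least $\tau_r/2$. If $l\ge r+1$, the splitting is immediate. Otherwise, let these $l$ numbers form singleton groups. The remaining numbers sum to $T_l\ge(r+1-l)\tau_r$, and each is less than $\tau_r/2$. So we can greedily form $r+1-l$ groups with sums in $[\tau_r/2,\tau_r)$, and add any leftovers to the last one.

Choose a permutation $\pi$ under which each group occupies consecutive positions. Put $a_j=M^{6\pi(j)}$, where $M$ is large.

For part 1 we may assume $\|R\|_\infty\le2T_0$, since otherwise the error exceeds $T_0\ge\tau_r$. To the group in positions $u,\dots,v$ assign the annulus $M^{6u-3}<|z|<M^{6v+3}$. These $r+1$ annuli are disjoint, so one of them contains no pole of $R$. Fix that group.

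Multiply $R$ by the factors $(z-\zeta)/(z+\bar\zeta)$, where $\zeta$ runs over its poles in the left half-plane, with multiplicity. The product is bounded by $2T_0$ in that half-plane. On the annulus $M^{6u-2}\le|z|\le M^{6v+2}$, each factor has modulus at least $(M-1)/(M+1)$. The same argument applies in the right half-plane. Hence $|R|\le3T_0$ on this annulus once $M$ is large in terms of $r$.

Let $\omega_-=M^{6u-1}$ and $\omega_+=M^{6v+1}$. Cauchy's estimates for the Laurent coefficients of $R$ give
\[
 |R(\ii\omega_-)-R(\ii\omega_+)|\le\frac{12T_0}{M-1}.
\]
On the other hand, $H(\ii\omega_\pm)$ is within $T_0/M$ of $\sum_{a_j>\omega_\pm}d_j$. Therefore
\[
 |H(\ii\omega_-)-H(\ii\omega_+)|\ge\frac{\tau_r}{2}-\frac{2T_0}{M}.
\]
Part 1 follows for large $M$, uniformly in $R$.

Part 2 follows by evaluating the error at $s=0$. For part 3, use the symmetric diagonal realization of $H$. Both of its Gramians have the entries $\sqrt{d_ia_id_ja_j}/(a_i+a_j)$, and so tend to $\diag(d_j/2)$ as $M\to\infty$.
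\end{proof}

\begin{corollary}[Worst-Case Error for Given Dominance Metrics]\label{cor:sharp}
Let $d_1\ge\dots\ge d_\nu>0$, $0\le r<\nu$ and $m,p\ge1$. Then
\[
 \frac{\tau_r}{4}\le\sup_H\ \err_r(H)\le\gamma\,\tau_r ,
\]
where $H$ ranges over the stable $p\times m$ transfer functions \eqref{eq:modal} with distinct poles and these dominance metrics.
\end{corollary}

\begin{proof}
For the upper bound, let $j$ attain the minimum in \eqref{eq:tails}. Apply Theorem~\ref{thm:proj} with $j$ retained modes and $k=r-j$. For the lower bound, pad the systems of Theorem~\ref{thm:lower} with zeros.
\end{proof}

For example, let $d_j=j^{-a}$ with $a>1$, and let $\nu\ge2r\ge2$. The worst-case error of modal truncation is then of order $r^{1-a}$. The optimal worst-case error is of order $r^{-a}$, and Theorem~\ref{thm:proj} attains this order. For fixed $m$ and $p$, so does Theorem~\ref{thm:own}.

\section{A Bound in Terms of Hankel Singular Values}\label{sec:hankel}
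Every stable transfer function is a superposition of modes whose total dominance is comparable to the sum of its Hankel singular values. Representations of this kind go back to Coifman and Rochberg \cite{CR} and to Bonsall and Walsh \cite{BW}. We derive the matrix form that we need. In this section the poles need not be simple.

\begin{lemma}\label{lem:nuclear}
For every stable proper rational $p\times m$ function $G$ and every $k\ge0$,
\[
 \err_k(G)\le\frac{16\gamma}{\pi(k+1)}\sum_j\sigma_j(G).
\]
\end{lemma}

\begin{proof}
We may assume that $G(s)=C(sI-A)^{-1}B$ is a balanced realization. Then
\[
 \int_0^\infty\|e^{tA}B\|_F^2\,dt=\int_0^\infty\|Ce^{tA}\|_F^2\,dt=\Sigma:=\sum_j\sigma_j(G).
\]
For $z=x+\ii y$ with $x>0$, put
\[
 J(z)=\frac2{\sqrt\pi}\int_0^\infty t^{1/2}e^{-zt}e^{tA}\,dt .
\]
Then $J(z)^2=(zI-A)^{-3}$, so $G''(z)=2\,CJ(z)\,J(z)B$. All double integrals below are over $x>0$, $y\in\R$. By Plancherel's theorem,
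\[
 \iint\|J(z)B\|_F^2\,dy\,dx=8\int_0^\infty\!\!\int_0^\infty te^{-2xt}\|e^{tA}B\|_F^2\,dt\,dx=4\Sigma ,
\]
and likewise for $CJ(z)$. With $\|\cdot\|_*$ denoting the nuclear norm, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:besov}
 \iint\|G''(z)\|_*\,dy\,dx\le8\Sigma .
\end{equation}

For $\re s\ge0$, Cauchy's formula gives $\int_\R G''(z)(s+\bar z)^{-1}dy=2\pi G''(s+2x)$. Multiplying by $x$ and integrating by parts, we obtain
\[
 G(s)=\frac2\pi\iint G''(z)\,\frac{x}{s+\bar z}\,dy\,dx .
\]
As a function of $s$, the kernel $x/(s+\bar z)$ has norm one in $\mathcal H_\infty$ and depends continuously on $z$. By \eqref{eq:besov}, the integral can be approximated in $\mathcal H_\infty$ by finite Riemann sums.

Split each matrix coefficient in such a sum by its singular value decomposition, and move the poles slightly to make them distinct. For any $\varepsilon>0$ this gives a function of the form \eqref{eq:modal}, within $\varepsilon$ of $G$, whose dominance metrics sum to at most $16\Sigma/\pi+\varepsilon$. Apply Theorem~\ref{thm:proj} to it with $r=0$, and let $\varepsilon\to0$.
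\end{proof}

\begin{theorem}\label{thm:hankel}
Let $H$ be a stable proper rational $p\times m$ function with Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. For every $r\ge0$,
\[
 \err_{2r}(H)\le\frac{72\gamma}{r+1}\sum_{j>r}\sigma_j .
\]
\end{theorem}

\begin{proof}
Let $\Sigma_r=\sum_{j>r}\sigma_j$ and $l=\lfloor3r/2\rfloor$. By the optimal Hankel-norm approximation theorem \cite{Glover}, there is a stable $H_l$ of McMillan degree at most $l$ with $\sigma_1(H-H_l)\le\sigma_{l+1}$. The Hankel operator of $H_l$ has rank at most $l$. So Weyl's inequality gives $\sigma_j(H-H_l)\le\sigma_{j-l}$ for $j>l$. Also $\frac{r+1}2\sigma_{l+1}\le(l+1-r)\sigma_{l+1}\le\Sigma_r$. Consequently,
\[
 \sum_j\sigma_j(H-H_l)\le2l\,\sigma_{l+1}+\sum_{j>l}\sigma_j\le7\Sigma_r .
\]
Apply Lemma~\ref{lem:nuclear} to $H-H_l$ with $k=2r-l$. Since $k+1\ge(r+1)/2$ and $224/\pi<72$, the claim follows.
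\end{proof}

Suppose that $\sigma_j$ lies between two positive constant multiples of $j^{-a}$ for all $j$ up to the degree of $H$, where $a>1$. Theorem~\ref{thm:hankel} and the lower bound in \eqref{eq:glover} show that $\err_r(H)$ is of order $r^{-a}$ for $1\le r<\deg H$. The constants are independent of $m$, $p$ and the degree.

The factor $1/(r+1)$ in Theorem~\ref{thm:hankel} cannot be replaced by one of smaller order. By parts 1 and 3 of Theorem~\ref{thm:lower}, near any prescribed Hankel singular values there are systems for which $\err_r(H)$ is at least $\sum_{j>r}\sigma_j/(2r+2)$, up to an arbitrarily small error.

\section{Concluding Remarks}
For stable systems with simple poles, the dominance metrics determine the worst-case error of optimal model reduction up to an absolute constant. That error is of the order of $\tau_r$, which is at most the bound $T_r$ of modal truncation and can be smaller by a factor of order $r$. The loss comes from discarding the weak modes. It is removed by projecting them onto a small subspace or, for fixed numbers of inputs and outputs, by reweighting a few of them.

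Three questions remain open. The first is the best value of $C_0$; the value proved here is far too large for practical use. The second is the exact dependence of Theorem~\ref{thm:own} on $m+p$, which in the worst case lies between $\sqrt{m+p}$ and $m+p$. The third is whether the subspace in Theorem~\ref{thm:proj} can be replaced by one built from a few shifted solves. Combined with a method such as that of \cite{Mengi} for the leading poles, this would bring the bound \eqref{eq:main} to the large-scale setting.

\end{document}
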